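# The tuning level in single-index modulated multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-index modulated (SIM) procedure of Du and Zhang picks the projection of a bivariate $p$-value that makes the most rejections at a tuning level $\alpha'$, and then tests at level $\alpha$ on the same data. We ask what $\alpha'$ does to the false discovery rate (FDR). For independent hypotheses with a known, nonnegatively correlated normal null, the worst-case FDR is exactly $\min(1,\alpha/\alpha')$. The upper bound holds in finite samples, for arbitrary nonnulls and any number of candidates. It also holds for selection among two-sided Gaussian analyses with arbitrary correlations. The reason is that maximizing a count pushes the winner's significant null $p$-values up toward the threshold. This leads to a procedure which keeps the greedy selection, controls the FDR at level $\alpha$ without splitting or masking, and approaches oracle power. Finite-sample bounds are also given for an unknown, centrally symmetric null.

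## 1. Introduction

A large testing problem can usually be analyzed in many ways. Expression and copy number can be combined with different weights, and several traits can be reduced to different scores. It is tempting to try every analysis and keep the one with the most discoveries.

Du and Zhang [8] formalized this for a pair of $p$-values, projected to an index $p(\theta)$. Their procedure has two levels. The direction $\theta$ maximizes the number of rejections at level $\alpha'$, and testing is done at level $\alpha$. They showed that in a normal shift model the best direction does not depend on $\alpha'$, and took $\alpha'=\alpha$ as their default. Their FDR guarantee is asymptotic and needs a positive limiting fraction of nonnulls.

Later work treats such greedy selection in two ways. One keeps it and proves asymptotic control, as Durand [9] does for weights and Zhang et al. [22] do for outlier detectors. The other obtains finite-sample control by changing the selection. It may split the hypotheses [14], mask the $p$-values [15], or choose a separate model for each hypothesis and prune the result [2]. Bai and Jin [2] report that the unmodified rule can violate the nominal level severely. For that rule, a union bound over $L$ candidates gives only $L\alpha$.

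The effect of the tuning level on validity appears not to have been studied. We show that, under a monotonicity condition on the candidates,

$$\mathrm{FDR}\le \alpha/\alpha'. \tag{1.1}$$

Thus one may examine any number of analyses, keep the one with the most Benjamini–Hochberg (BH) discoveries at level $0.5$, and report its discoveries at level $0.025$, with FDR at most $0.05$. With $\alpha'=\alpha$, the FDR can approach one even in the bivariate normal model. We then remove the factor $1/\alpha'$ by estimating the null proportion in a suitable window. To our knowledge, these are the first finite-sample FDR guarantees for greedy selection that do not depend on the number or complexity of the candidates.

The closest ideas concern a single hypothesis. Simonsohn et al. [19] observed that searching until significance produces null $p$-values that pile up below the threshold. Sood [20, Example 7] takes this as an empirical premise and deduces that dividing by the threshold, as in [13], corrects for the search. McCloskey and Michaillat [17] obtain, under positive dependence, a correction that grows with the expected number of attempts. In multiple testing, rescaling the $p$-values below a fixed threshold is studied in [11, 23] for one fixed analysis. Theorem 1 below proves the pile-up jointly for all hypotheses, when both the analysis and the threshold are chosen from the data.

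Section 2 describes the procedure, and Section 3 establishes (1.1) and its sharpness. Section 4 gives methods for known and unknown nulls. Sections 5 and 6 concern power, and Section 7 discusses limitations. Proofs are in Appendices A and B.

## 2. Overview of the two-level procedure

### 2.1. Review of the single-index construction

There are $m$ hypotheses. The true nulls form a set $I_0$ of size $m_0$. The FDR is the expectation of the false discovery proportion (FDP), which is zero when nothing is rejected. The procedure $\mathrm{BH}(q)$ of [5] rejects the $k$ smallest $p$-values, where $k$ is the largest index with $p_{(k)}\le qk/m$.

The index of [8] is

$$p_i(\theta)=\Phi\{\cos\theta\,\Phi^{-1}(p_{i1})+\sin\theta\,\Phi^{-1}(p_{i2})\},\qquad 0\le\theta\le\pi/2. \tag{2.1}$$

When its null distribution is known, we transform it to be uniform and keep the same symbol.

More generally, let $\Theta=(\theta_1,\theta_2,\ldots)$ be a fixed finite or countable list of candidates, each giving $p$-values $p_i(\theta)\in(0,1)$. We call $(p_i(\theta))_{\theta\in\Theta}$ the $i$th *row*. Let $R(t,\theta)=\#\{i:p_i(\theta)\le t\}$, and let $V(t,\theta)$ be the same count over $I_0$.

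### 2.2. Outline of the procedure

Fix $\alpha,\alpha'\in(0,1)$.

(a) For each $\theta$, let $S(\theta)$ be the set rejected by $\mathrm{BH}(\alpha')$. Its *score* is $s(\theta)=|S(\theta)|$ and its threshold is $\tau(\theta)=\alpha's(\theta)/m$.

(b) Let $\hat\theta$ be the first candidate in the list with maximal score.

(c) Apply $\mathrm{BH}(\alpha)$ to $p_1(\hat\theta),\ldots,p_m(\hat\theta)$.

This is the procedure of [8, Section 2.2] with known null distribution and $\hat\pi_0=1$. We denote its FDR by $\mathrm{FDR}(\alpha',\alpha)$.

## 3. False discovery rate after selection

### 3.1. Dependence among the candidates

Let some unordered pairs of distinct candidates be designated as *neighbors*. Let $\omega$ be the largest size of a set of candidates containing no two neighbors. In the main examples all pairs are neighbors, so $\omega=1$. An *upper interval* is a possibly empty subset of $(0,1)$ of the form $(c,1)$ or $[c,1)$. We use three conditions.

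**(A1)** The null rows are mutually independent, and independent of the collection of nonnull rows.

**(A2)** Each null $p_i(\theta)$ is uniform.

**(A3)** For each null $i$ and each $\theta$, the row has a conditional distribution given $p_i(\theta)=x$ under which

$$\mathrm P\{p_i(\eta)\in U_\eta\text{ for all neighbors }\eta\text{ of }\theta\mid p_i(\theta)=x\}$$

is nondecreasing in $x$, for all upper intervals $U_\eta$.

The nonnull rows may have any joint distribution. Condition (A3) is positive regression dependence [6] within a row, required only for orthants. This weakening admits all two-sided Gaussian statistics, for which full positive regression dependence can fail; see [7].

**Proposition 1.** *Condition (A3) holds in the following cases.*

*(i) Each null row is $p_i(\theta)=2\Phi(-|X_i(\theta)|)$, where $X_i$ is centered Gaussian with unit variances and arbitrary correlations. Here $\omega=1$.*

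*(ii) Each null row is $p_i(\theta)=\Phi(X_i(\theta))$, where $X_i$ is as in (i) with a common correlation function, and neighbors are the nonnegatively correlated pairs. For projections of a $d$-dimensional normal vector, $\omega\le d+1$. For (2.1) with a centered bivariate normal null of correlation $\rho$ and unit variances, $\omega=1$ if $\rho\ge0$ and $\omega\le2$ if $\rho<0$.*

*(iii) Each null hypothesis has independent uniform $p$-values $p_{i1},\ldots,p_{id}$. A candidate is a pair $(\Psi,u)$, where $\Psi$ is a distribution function with log-concave density and $u\ne0$ has nonnegative entries. Its $p$-value is the lower-tail $p$-value of $\sum_j u_j\Psi^{-1}(p_{ij})$. Here $\omega=1$.*

Part (iii) allows a search over the operator $\Psi$, a generalization raised in [8, Section 8], jointly with the direction.

**Remark 1.** For a known $\rho<0$, the factor $2$ can be avoided. With null covariance $\Sigma$, the directions that are optimal for some one-sided shift are $\Sigma^{-1}\mu$ with $\mu\ge0$. The corresponding indices have covariances $\mu^T\Sigma^{-1}\tilde\mu\ge0$. Restricting the search to these directions gives $\omega=1$.

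### 3.2. True null distribution after selection

Say that $\theta$ *beats* $\eta$ if its score is larger, or if the scores are equal and $\theta$ comes first. Let $A_\theta$ be the event that $\theta$ beats all its neighbors. Two neighbors cannot beat each other, so

$$\{\hat\theta=\theta\}\subseteq A_\theta,\qquad \sum_\theta \mathrm I(A_\theta)\le\omega. \tag{3.1}$$

When $\omega=1$, we have $A_\theta=\{\hat\theta=\theta\}$.

**Theorem 1.** *Assume (A1)–(A3). Fix $\theta$ and a nonempty set $S$. Condition on the event $A_\theta\cap\{S(\theta)=S\}$, on the nonnull rows, and on $(p_j(\theta))_{j\notin S}$. Then the variables*

$$p_i(\theta)/\tau(\theta),\qquad i\in S\cap I_0,$$

*have a joint density on the unit cube that is nondecreasing in every coordinate.*

The selection is not blind to these $p$-values, since in (2.1) any two other directions determine $p_i(\theta)$. What matters is the sign of its effect. Once $p_i(\theta)$ is below $\tau(\theta)$, lowering it adds nothing to the score of $\theta$, but tends to help the rivals. Winning therefore favors larger values.

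**Theorem 2.** *Assume (A1)–(A3) and $\alpha\le\alpha'$. Then*

$$\mathrm{FDR}(\alpha',\alpha)\le\omega\,\alpha/\alpha'.$$

*If $\omega=1$, this bound also holds conditionally on $\hat\theta$ and $S(\hat\theta)$, and*

$$\frac{\mathrm{FDR}(\alpha',\alpha)}{\alpha}\le\frac{\mathrm{FDR}(\alpha',\alpha')}{\alpha'}. \tag{3.2}$$

By (3.2), the inflation factor at the testing level is at most that at the tuning level, and the latter cannot exceed $1/\alpha'$.

### 3.3. Sharpness of the bound

**Proposition 2.** *(i) Use $L$ distinct directions in (2.1), with a known standard bivariate normal null of correlation $\rho\in(-1,1)$. Let all hypotheses be null and independent. For $\alpha\le\alpha'$,*

$$\lim_{m\to\infty}\mathrm{FDR}(\alpha',\alpha)=\frac{\alpha}{\alpha'}\{1-(1-\alpha')^L\}.$$

*For $\alpha>\alpha'$, the lower limit is at least $1-(1-\alpha')^L$.*

*(ii) For every $\omega$ and $\alpha'$, there are models as in Proposition 1(ii), and levels $\alpha$, for which $\mathrm{FDR}(\alpha',\alpha)/\alpha$ is arbitrarily close to $\omega/\alpha'$.*

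Hence, for each $\rho\in[0,1)$, the supremum of the FDR over $m$, grids and nonnull distributions is exactly $\min(1,\alpha/\alpha')$.

## 4. Estimation and control of FDR

### 4.1. Known true null distribution

The usual estimator of the null proportion counts $p$-values near one, and selection depletes that count. Theorem 1 suggests counting just below the tuning threshold instead.

**Method A.** Choose $\hat\theta$ by steps (a) and (b), and write $\tau=\tau(\hat\theta)$. If $\tau=0$, reject nothing. Otherwise, for a fixed $\gamma\in(0,1)$, set

$$\hat\pi_0=\frac{1+R(\tau,\hat\theta)-R(\gamma\tau,\hat\theta)}{m(1-\gamma)\tau},\qquad
\hat t=\sup\{t\le\gamma\tau: m\hat\pi_0t\le\alpha R(t,\hat\theta)\}.$$

Reject hypothesis $i$ if $p_i(\hat\theta)\le\hat t$. The estimate $\hat\pi_0$ is not truncated at one.

This is the procedure of Storey, Taylor and Siegmund [21], applied to the rescaled $p$-values in $S(\hat\theta)$.

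**Theorem 3.** *Under (A1)–(A3), Method A has $\mathrm{FDR}\le\omega\alpha$ for all $\alpha,\alpha',\gamma\in(0,1)$. In particular, it controls the FDR at level $\alpha$ whenever $\omega=1$.*

### 4.2. Unknown true null distribution

We now use the untransformed index (2.1) and the symmetry assumption of [8].

**(S)** The null pairs $(p_{i1},p_{i2})$ have a common unknown density that is centrally symmetric about $(1/2,1/2)$.

For a given $\theta$, let $N(t)=\#\{i:p_i(\theta)\ge1-t\}$ and $R(t)=R(t,\theta)$. Let $Q$ be the set of folded values $q_i=\min\{p_i(\theta),1-p_i(\theta)\}$ that are below $1/2$. The maximum of an empty set is taken to be $0$.

**Method B.** Fix $\alpha'\in[\alpha,\infty]$ and $\lambda\in(0,1/2]$. For each $\theta$, set

$$\tau=\max\{t\in Q:N(t)\le\alpha'R(t)\},\qquad s(\theta)=R(\tau).$$

For $\alpha'=\infty$ the constraint is dropped, so the score counts the $p_i(\theta)$ below $1/2$. At the first maximizer $\hat\theta$, reject the $p$-values that are at most

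$$\hat t=\max\{t\in Q:t\le\lambda,\ 1+N(t)\le\alpha R(t)\}.$$

The count $N(t)$ equals the estimate $m\hat\pi_0\hat F_0^{\mathrm{II}}(t)$ of [8] when their $\hat\pi_0$ is computed at $1/2$. Method B differs from their nonparametric method by using this estimate in both steps and adding the $+1$ of [3].

**Theorem 4.** *Assume (A1), (S) and $m_0\ge2$.*

*(i) Suppose that (A3) holds, that $\alpha'\le1$, and that nonnull $p_i(\theta)$ never exceed $1/2$. Then Method B has*

$$\mathrm{FDR}\le\omega\alpha\,(1/\alpha'+8/\sqrt{m_0}).$$

*(ii) If (A3) holds and $\alpha'=\infty$, then for arbitrary nonnulls,*

$$\mathrm{FDR}\le\omega\alpha\,(1+2/\sqrt{m_0})^2.$$

*(iii) Let $\alpha'=\infty$ and $\lambda<1/2$. Suppose that the null density has uniform margins and is bounded away from zero near $(1/2,1/2)$. Then, without (A3) and for arbitrary nonnulls,*

$$\mathrm{FDR}\le\alpha+C(\log m_0)^{3/4}/\sqrt{m_0},$$

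*where $C$ depends only on $\lambda$ and the null density.*

The restriction on the nonnulls in (i) is condition (C5) of [8]. Condition (A3) is preserved by increasing transformations of each $p_i(\theta)$, so (i) and (ii) cover the normal null with unknown $\rho$. All three bounds are uniform over grids, and they include sparse signals and the global null.

## 5. Asymptotic justification

We next show that a liberal tuning level still finds the best direction. Consider independent observations

$$Z_i=\varepsilon_i-H_ia_i\mu\in\mathbb R^d.$$

Here $\varepsilon_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $H_i\sim\mathrm{Bernoulli}(1-\pi_0)$, and the strengths $a_i>0$ have a fixed distribution. These variables are all independent. Candidates are vectors $u\ne0$, with

$$p_i(u)=\Phi\big(u^TZ_i/\sqrt{u^T\Sigma u}\big),\qquad b(u)=u^T\mu/\sqrt{u^T\Sigma u}.$$

The quantities $d$, $\mu$, $\Sigma$ and $\Theta$ may vary with $m$. Put

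$$F_{1,b}(t)=E\,\Phi\{\Phi^{-1}(t)+a_1b\},\qquad F_b(t)=\pi_0t+(1-\pi_0)F_{1,b}(t).$$

For $b>0$ and $q\in(0,1)$, let $t_b(q)$ be the positive root of $t=qF_b(t)$.

**Theorem 5.** *Suppose that $\alpha<\pi_0<1$, $d/m\to0$ and $\sup_{u\in\Theta}b(u)\to b\in(0,\infty)$. For every $\alpha'\in(0,1)$, the selected vector satisfies $b(\hat u)\to b$ in probability. The fraction of nonnulls rejected by Method A converges in probability to*

$$F_{1,b}\big(\min\{\gamma\bar\tau,\ t_b(\alpha/\bar\pi)\}\big),\quad\text{where }\ \bar\tau=t_b(\alpha'),\ \ \bar\pi=\frac{F_b(\bar\tau)-F_b(\gamma\bar\tau)}{(1-\gamma)\bar\tau}. \tag{5.1}$$

*As $\alpha',\gamma\to1$, this limit tends to $F_{1,b}\{t_b(\alpha/\pi_0)\}$.*

The last expression is the power of an oracle that knows both $\pi_0$ and the best candidate. Method A attains it if $\alpha'$ and $\gamma$ tend to one slowly enough, and Theorem 3 continues to hold for every $m$.

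## 6. Numerical illustration

Take the setting of [8, Example 1] with $\pi_0=0.75$, $\rho=0.2$, $\mu=(2,2)$ and $\alpha=0.05$, so that $b=2.58$. The entries below are computed from the limiting equations of Section 5, not by simulation.

| Procedure | Null proportion used | Limiting power |
|---|---|---|
| Primary $p$-value alone, $\pi_0$ known | 0.75 | 0.28 |
| BH in the best direction | 1 | 0.55 |
| Method A, $\alpha'=0.5$, $\gamma=0.5$ | 0.90 | 0.57 |
| Method A, $\alpha'=0.8$, $\gamma=0.5$ | 0.77 | 0.60 |
| Best direction, $\pi_0$ known | 0.75 | 0.61 |

Under the global null with $11$ directions, the procedure of Section 2.2 has limiting FDR $0.43$ for $\alpha'=0.05$, $0.10$ for $\alpha'=0.5$ and $0.06$ for $\alpha'=0.8$. These limits may be approached slowly, because adjacent directions are highly correlated.

## 7. Discussion

The tuning level does not affect the limiting direction in the shift model, but it determines the worst-case error. A liberal tuning level is therefore preferable to $\alpha'=\alpha$ in that model.

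Three limitations remain. First, we assume independence across null hypotheses. Second, exact control at level $\alpha$ requires a known null distribution, and the plug-in normal fit of [8] is not covered. Third, Theorem 5 uses a model in which one candidate is best at every level. When no such candidate exists, the FDR bounds still hold, but the candidate selected at $\alpha'$ need not be the best one at $\alpha$.

## Appendix A: Proofs of main results

In all proofs of FDR bounds we condition on the nonnull rows. By (A1), this does not change the law of the null rows. Write $\mathbf p(\theta)=(p_1(\theta),\ldots,p_m(\theta))$.

**Lemma 1.** *Assume (A1) and (A3). Let $s(\theta)=\sigma(\mathbf p(\theta))$, where $\sigma$ is integer valued and nonincreasing in each coordinate. Then for each $\theta$,*

$$\mathrm P\{A_\theta\mid\mathbf p(\theta)=x\}=g(\sigma(x),x),$$

*where $g(a,x)$ is nondecreasing in $x_i$ for every $a$ and every null $i$.*

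*Proof.* Let $B(a)$ be the event that $s(\eta)<a$ for all earlier neighbors $\eta$ of $\theta$, and $s(\eta)\le a$ for all later ones. Put $g(a,x)=\mathrm P\{B(a)\mid\mathbf p(\theta)=x\}$. This gives the identity.

Under this conditioning the null rows are independent, and the law of row $i$ depends only on $x_i$. Fix all rows except row $i$. By monotonicity of $\sigma$, each constraint in $B(a)$ confines $p_i(\eta)$ to an upper interval. By (A3), the probability that all constraints hold is nondecreasing in $x_i$. Now integrate over the other rows. ∎

**Proof of Theorem 1.** Let $k=|S|$ and $\tau=\alpha'k/m$. The procedure $\mathrm{BH}(\alpha')$ applied to $x$ rejects exactly $S$ if and only if both of the following hold:

1. $x_i\le\tau$ for all $i\in S$.
2. For each $j\ge1$, the $j$th smallest coordinate outside $S$ exceeds $\alpha'(k+j)/m$.

The second requirement does not involve $x_S$. Hence, given $S(\theta)=S$ and $x_{S^c}$, the null coordinates in $S$ are independent and uniform on $(0,\tau]$, and $\sigma(x)=k$ throughout this cube.

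The number of BH rejections is nonincreasing in each coordinate. By Lemma 1, conditioning further on $A_\theta$ gives a density proportional to $g(k,x)$, which is nondecreasing in each null coordinate. ∎

**Lemma 2.** *Let $y\in(0,1]^n$ have fixed nonnull coordinates and $n_0$ null coordinates whose joint density is nondecreasing in each coordinate.*

*(i) For $q\le1$, $\mathrm{BH}(q)$ has $\mathrm{FDR}\le qn_0/n$, with equality if the density is constant.*

*(ii) Let $K=\#\{j:y_j>\gamma\}$. The step-up procedure with critical values $c_k=\min\{\gamma,\alpha(1-\gamma)k/(1+K)\}$ has $\mathrm{FDR}\le\alpha$.*

*Proof.* Fix a null $i$ and condition on $y_{-i}$. The distribution function $G$ of $y_i$ is convex, with $G(0)=0$ and $G(1)=1$. Let $r$ be the number of rejections when $y_i$ is replaced by $0$. For a step-up procedure, $i$ is rejected exactly when $y_i$ is at most the $r$th critical value, and there are then $r$ rejections.

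In (i), the contribution of $i$ to the FDR is therefore $G(qr/n)/r\le q/n$, with equality if $G(t)=t$.

In (ii), rejection requires $y_i\le\gamma$. So $K$ may be replaced in $c_r$ by $K_i=\#\{j\ne i:y_j>\gamma\}$. Convexity gives $G(t)/t\le\{1-G(\gamma)\}/(1-\gamma)$ for $t\le\gamma$. The contribution of $i$ is thus

$$\frac{G(c_r)}r\le\alpha\,\frac{1-G(\gamma)}{1+K_i}=\alpha\,E\Big\{\frac{\mathrm I(y_i>\gamma)}{K\vee1}\,\Big|\,y_{-i}\Big\}.$$

Take expectations and sum over $i$. ∎

**Proof of Theorems 2 and 3.** Let $\mathrm{FDP}_\theta$ be the FDP when the testing step is applied to candidate $\theta$. It vanishes if $S(\theta)$ is empty. Otherwise put $y_i=p_i(\theta)/\tau(\theta)$ for $i\in S(\theta)$.

For $\alpha\le\alpha'$, the rejections of $\mathrm{BH}(\alpha)$ lie in $S(\theta)$, and

$$\frac{\alpha k}m=\tau(\theta)\,\frac{(\alpha/\alpha')k}{s(\theta)}.$$

So $\mathrm{BH}(\alpha)$ coincides with $\mathrm{BH}(\alpha/\alpha')$ applied to $y$. Theorem 1 and Lemma 2(i) give

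$$E\{\mathrm{FDP}_\theta\mid A_\theta,\ S(\theta)=S\}\le\frac{\alpha}{\alpha'}\,\frac{|S\cap I_0|}{|S|}. \tag{A.1}$$

By (3.1),

$$\mathrm{FDR}\le\sum_\theta E\{\mathrm I(A_\theta)\mathrm{FDP}_\theta\}\le\frac\alpha{\alpha'}\sum_\theta \mathrm P(A_\theta)\le\frac{\omega\alpha}{\alpha'}.$$

If $\omega=1$, the events $A_\theta$ partition the sample space, and $|S\cap I_0|/|S|$ is the FDP at level $\alpha'$. Then (A.1) gives the conditional bound, and averaging it gives (3.2).

Method A is the procedure of Lemma 2(ii) applied to $y$. Thus (A.1) holds for it with right side $\alpha$, and Theorem 3 follows in the same way. ∎

**Proof of Proposition 1.** In (i) and (ii), write $X(\eta)=r_\eta X(\theta)+W(\eta)$. Here $r_\eta$ is the correlation, and $W$ is centered Gaussian and independent of $X(\theta)$. By taking decreasing limits, it suffices to treat finitely many $\eta$.

(i) We argue as in Šidák [18]. The event in (A3) is $\{W+X(\theta)r\in C\}$ for a symmetric convex set $C$. Anderson's theorem [1] states that, for such $W$ and $C$, the probability $\mathrm P(W+zr\in C)$ is even in $z$ and nonincreasing in $|z|$. Since $|X(\theta)|$ decreases as $p(\theta)$ increases, (A3) follows.

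(ii) For neighbors $r_\eta\ge0$, so $p(\eta)$ is nondecreasing in $X(\theta)$ for fixed $W$. This gives (A3). At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products, so $\omega\le d+1$.

For (2.1), the covariance between two directions is $\cos(\theta-\eta)+\rho\sin(\theta+\eta)$. It is nonnegative if $\rho\ge0$. For any $\rho$ it is at least $(\cos\theta-\sin\theta)(\cos\eta-\sin\eta)$. Hence directions on the same side of $\pi/4$ are neighbors, and $\omega\le2$.

(iii) Efron's theorem [10] states that if $Y_1,\ldots,Y_k$ are independent with log-concave densities and $h$ is bounded and coordinatewise nondecreasing, then $E\{h(Y)\mid\sum_jY_j=z\}$ is nondecreasing in $z$. The event in (A3) is increasing in $(p_{i1},\ldots,p_{id})$. Integrate out the coordinates with $u_j=0$, and apply the theorem to the remaining variables $Y_j=u_j\Psi^{-1}(p_{ij})$. ∎

**Proof of Proposition 2.** (i) Let $\alpha\le\alpha'$. Suppose first that the $L$ candidates are independent. Then $g(a,x)$ does not depend on $x$, so (A.1) is an equality. By Lemma 2(i), each $S(\theta)$ is nonempty with probability $\alpha'$. The FDR therefore equals $(\alpha/\alpha')\{1-(1-\alpha')^L\}$ for every $m$.

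We compare the bivariate normal model with this one. Fix an integer $K$, and replace every $p$-value above $K/m$ by $1$. Two standard normals with correlation $|r|<1$ are both below $-z$ with probability at most

$$\Phi\big(-z\sqrt{2/(1+r)}\big)=o\{\Phi(-z)\}.$$

So in either model, a row retains two or more entries with probability $o(1/m)$. As the margins are uniform, the two laws of a censored row differ by $o(1/m)$ in total variation. The two laws of the censored array differ by $o(1)$.

Censoring changes no rejection unless $s(\theta)>K$ for some $\theta$. In either model, Chernoff's inequality bounds the probability of this by

$$L\sum_{K<k\le m}\mathrm P\{\mathrm{Bin}(m,\alpha'k/m)\ge k\}\le L\sum_{k>K}(\alpha'e^{1-\alpha'})^k.$$

Let $m\to\infty$ and then $K\to\infty$ to obtain the limit. For $\alpha>\alpha'$, use that under the global null $\mathrm{FDR}(\alpha',\alpha)\ge\mathrm{FDR}(\alpha',\alpha')$.

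(ii) Take one null hypothesis and $\omega$ groups of $L$ standard normals. Let the correlation be $0$ within groups and $-1/(2\omega L)$ between groups. This matrix is diagonally dominant, hence positive definite.

A rejection occurs exactly when some $p$-value is at most $\alpha$ and all earlier ones exceed $\alpha'$. Condition on $p(\theta)\le\alpha$ and let $\alpha\to0$. The $p$-values in other groups tend to one in probability, while the others in the same group remain independent and uniform. Hence

$$\mathrm{FDR}/\alpha\to\omega\sum_{k=0}^{L-1}(1-\alpha')^k,$$

which tends to $\omega/\alpha'$ as $L\to\infty$. ∎

**Proof of Theorem 5.** The events $\{p_i(u)\le t\}$ are half-spaces, a class of VC dimension $d+1$. Since $d/m\to0$, the Vapnik–Chervonenkis inequality gives

$$\sup_{u,t}|R(t,u)/m-F_{b(u)}(t)|\to0$$

in probability. The same holds for the nonnulls with $F_{1,b(u)}$.

For $t\in(0,1)$, $F_c(t)$ is strictly increasing in $c$. It is continuous in $c$ uniformly in $t$. For $c>0$, the derivative

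$$F_{1,c}'(t)=E\exp\{-a_1c\,\Phi^{-1}(t)-a_1^2c^2/2\}$$

decreases strictly from $\infty$ to $0$. Thus $qF_c(t)-t$ is positive on $(0,t_c(q))$ and negative on $(t_c(q),1]$, and $t_c(q)$ increases strictly in $c$.

Note that $\tau(u)=\max\{t:t\le\alpha'R(t,u)/m\}$. Fix $0<c<b$ and $t_*\in(t_c(\alpha'),t_b(\alpha'))$. With probability tending to one, every $u$ with $b(u)\le c$ has $\tau(u)<t_*$, while some candidate has $\tau(u)\ge t_*$. Since $\hat u$ maximizes $\tau(u)$, it follows that $b(\hat u)\to b$.

Consequently $R(\cdot,\hat u)/m\to F_b$ uniformly in probability. The sign pattern above now gives, in turn, $\tau\to\bar\tau$, $\hat\pi_0\to\bar\pi\ge\pi_0$ and $\hat t\to\min\{\gamma\bar\tau,t_b(\alpha/\bar\pi)\}$. This proves (5.1). Finally, as $\alpha',\gamma\to1$, we have $\gamma\bar\tau\to1$ and $\bar\pi\to F_b'(1-)=\pi_0$. ∎

## Appendix B: Proofs for an unknown true null distribution

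Let $N_0(t)$ be the number of nulls counted in $N(t)$, and put $X_i=(\Phi^{-1}(p_{i1}),\Phi^{-1}(p_{i2}))$. The first lemma adapts the rank argument for conformal $p$-values (see [16]) to ranks that are biased by selection.

**Lemma 3.** *Under (A1), (A3) and (S), Method B satisfies, for each $\theta$,*

$$E\{\mathrm I(A_\theta)\mathrm{FDP}_\theta\}\le\alpha\,E\Big\{\mathrm I(A_\theta)\frac{V(\tau,\theta)}{1+N_0(\tau)}\Big\}.$$

*Proof.* The score is the largest $R(t)$ over those $t\in[0,1/2)$ that meet the tuning constraint. Lowering a $p$-value can only raise $R(t)$ and lower $N(t)$, so Lemma 1 applies. Write $x=\mathbf p(\theta)$. Since $\alpha\le\alpha'$, we have $\hat t\le\tau$.

Fix a null $i$ and work on the event $x_i\le\tau$. Let $J$ consist of $i$ and the nulls $j$ with $x_j\ge1-\tau$. Their folded values are almost surely distinct. Call them $v_1<\cdots<v_n$, where $n=1+N_0(\tau)$.

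Permute these values within $J$, keeping each $p$-value on its own side of $1/2$. This preserves the law of $x$, and leaves $R(t)$ and $N(t)$ unchanged for $t\ge\tau$. It therefore preserves $\tau$, $J$ and the score. Condition on $x$ up to such permutations, so that all $n!$ assignments are equally likely.

Let $w_r$ be the average of $\mathrm P(A_\theta\mid x)$ over the assignments with $x_i=v_r$. Exchange the value of $i$ with that of the index $j$ holding $v_{r+1}$. This raises $x_i$ from $v_r$ to $v_{r+1}$, and also raises $x_j$ from $1-v_{r+1}$ to $1-v_r$. Lemma 1 gives

$$w_1\le\cdots\le w_n.$$

Let $t^*$ and $R^*$ be the testing threshold and the number of rejections when $x_i=v_1$. When $x_i=v_r$, the functions $R$ and $N$ agree with that case on $t\ge v_r$. Hence $i$ is rejected exactly when $v_r\le t^*$, and there are then $R^*$ rejections.

Let $k=\#\{r:v_r\le t^*\}$. If $k=0$, then $i$ contributes nothing. Otherwise, evaluating $N$ when $x_i=v_1$ gives $k\le1+N(t^*)\le\alpha R^*$. The conditional contribution of $i$ is then

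$$\frac1{nR^*}\sum_{r\le k}w_r\le\frac\alpha n\cdot\frac1k\sum_{r\le k}w_r\le\frac\alpha n\cdot\frac1n\sum_{r\le n}w_r.$$

The last average is the conditional probability of $A_\theta$. So $i$ contributes at most $\alpha E[\mathrm I(A_\theta)\mathrm I(x_i\le\tau)/\{1+N_0(\tau)\}]$. Sum over $i\in I_0$. ∎

The next lemma uses the random walk behind Hodges' bivariate sign test [12].

**Lemma 4.** *Assume (A1) and (S), and put $\ell=m_0+2$. There is a random variable $M\ge1-2/\ell$ with $EM\le(1+2/\sqrt\ell)^2$ such that, almost surely,*

$$\frac{V(1/2,\theta)}{1+m_0-V(1/2,\theta)}\le M\quad\text{for all }\theta\in\Theta.$$

*Proof.* Let $n=m_0$. As $\theta$ runs from $0$ to $\pi$, the sign of $1/2-p_i(\theta)$ changes once for each null $i$. Order the nulls by the angle of this change. Given the lines spanned by the $X_i$, the initial signs are independent and fair. Let $W_0=0,W_1,\ldots,W_n$ be their partial sums.

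After $k$ changes, the sum of the signs is $W_n-2W_k$. This is at most $D=W_n-2\min_kW_k$, and $D\ge0$. So at least $\kappa=(n-D)/2\le n/2$ nulls exceed $1/2$. We take $M=(n-\kappa)/(1+\kappa)$, which is at least $1-2/\ell$.

Let $j=n-2k\ge0$ and $0\le a\le j$. By reflection, the number of paths with minimum $-a$ and endpoint $j-2a$ is $\binom nk-\binom n{k-1}$. Summing over $a$ gives

$$\mathrm P(\kappa=k)=2^{-n}\frac{(n-2k+1)^2}{n+1}\binom{n+1}k.$$

Let $Y$ be a sum of $\ell$ independent fair signs. Then

$$1+EM=E\frac{n+1}{\kappa+1}=\frac4\ell\,E\{(Y+1)^2\,\mathrm I(0\le Y\le n)\}\le\frac4\ell\Big(\frac\ell2+\sqrt\ell+1\Big).$$

This is the stated bound. ∎

**Proof of Theorem 4(i) and (ii).** If $\tau=\max Q$, the ratio in Lemma 3 is at most $M$. This is always the case for $\alpha'=\infty$, so (3.1) and Lemma 4 give (ii).

In (i) we have $N=N_0$, and its jumps have size one almost surely. If $\tau<\max Q$, let $t$ be the next element of $Q$. By maximality of $\tau$,

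$$1+N_0(\tau)\ge N(t)>\alpha'R(t)\ge\alpha'V(\tau,\theta).$$

In all cases, therefore, the ratio is at most

$$\max(1/\alpha',M)\le1/\alpha'+M-1+2/\ell.$$

The expectation of the right side is at most $1/\alpha'+4/\sqrt\ell+6/\ell\le1/\alpha'+8/\sqrt{m_0}$. Apply (3.1). ∎

**Proof of Theorem 4(iii).** We use a sign-flip argument as in [4]. Let $\mathbf X$ be the data, and let $\mathbf X^i$ be the data with $X_i$ replaced by $-X_i$. For a given $\theta$, put

$$e_i(\mathbf X,\theta)=\frac{\mathrm I\{p_i(\theta)\le\hat t\}}{1+N(\hat t)}.$$

*Step 1.* We claim that $\sum_ie_i(\mathbf X^i,\theta)\le1$. A positive term requires $p_i(\theta)>1/2$ in $\mathbf X$. For $t\ge q_i$, the testing constraint for $\mathbf X^i$ then reads $N(t)\le\alpha\{R(t)+1\}$ in terms of the counts for $\mathbf X$. This does not involve $i$. So all positive terms have the same threshold $t^\circ$, and each equals $1/N(t^\circ)$. There are at most $N(t^\circ)$ of them, which proves the claim.

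*Step 2.* Let $B$ be the event that some null $i$ has $p_i(\hat\theta)\le\lambda$ and $\hat\theta(\mathbf X^i)\ne\hat\theta(\mathbf X)$. Outside $B$,

$$\mathrm{FDP}\le\alpha\sum_{i\in I_0}e_i(\mathbf X,\hat\theta(\mathbf X))\,\mathrm I\{\hat\theta(\mathbf X^i)=\hat\theta(\mathbf X)\}.$$

For a null $i$, the data sets $\mathbf X$ and $\mathbf X^i$ have the same law. Exchange them in the expectation of the $i$th term and use Step 1 with $\theta=\hat\theta(\mathbf X)$. This gives $\mathrm{FDR}\le\alpha+\mathrm P(B)$.

*Step 3.* On $B$, take such an $i$ and let $\eta=\hat\theta(\mathbf X^i)$. One flip changes each score by at most one, so $s(\eta)\ge s(\hat\theta)-2$. Also $p_i(\eta)\ge1/2$, since otherwise the flip would lower both scores by one and $\hat\theta$ would still beat $\eta$. As $p_i(\hat\theta)\le\lambda$, we get

$$|\hat\theta-\eta|\ge|\Phi^{-1}(\lambda)|/\|X_i\|.$$

The null $X_i$ have standard normal margins. So, except with probability $2/m_0$, they all have norm at most $3\sqrt{\log m_0}$. In that case

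$$|\hat\theta-\eta|\ge\delta:=|\Phi^{-1}(\lambda)|/(3\sqrt{\log m_0}).$$

Divide $[0,\pi/2]$ into $\lceil\pi/\delta\rceil$ equal arcs. One of them, say $[a,b]$, lies between $\hat\theta$ and $\eta$. For that arc,

$$\Big|\max_{\theta\le a}s(\theta)-\max_{\theta\ge b}s(\theta)\Big|\le2. \tag{B.1}$$

*Step 4.* Fix an arc with candidates on both sides, and let $K$ be the number of nulls whose sign changes inside it. Then $K$ is binomial with $m_0$ trials. By the lower bound on the density, its success probability is at least $c\delta$, where $c>0$ depends only on $\lambda$ and the null density.

Each of these $K$ points adds one to every score on the left or to every score on the right. Given the lines spanned by the null points, and all the remaining data, these choices are independent and fair. The difference in (B.1) is thus a constant plus a sum of $K$ fair signs. Such a sum takes any one value with probability at most $(K+1)^{-1/2}$, and at most three values satisfy (B.1). So (B.1) has probability at most

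$$3E(K+1)^{-1/2}\le3\{E(K+1)^{-1}\}^{1/2}\le3(c\,m_0\delta)^{-1/2}.$$

Summing over the arcs gives $\mathrm P(B)\le2/m_0+C'\delta^{-3/2}m_0^{-1/2}$, which is of the stated order. ∎
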